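\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trS}{\operatorname{tr}_{\mathcal S}}

\title{The limits of row selection in restarted surrounding methods for linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrounding methods solve linear equations by reflecting and averaging, and one may hope to accelerate them by a better choice of rows, weights, relaxation parameters and restarts. We construct sparse matrices, with $m$ rows and condition number of order $\kappa$, on which every such choice that is independent of the right-hand side needs $\Omega(m\kappa^2/\log^2\kappa)$ steps to halve the error. Thus the randomized Kaczmarz method is worst-case optimal in this class up to logarithms, and no nonstationary scheme with parameters in $[0,2]$ extends the square-root acceleration of SOR to all positive definite matrices. The bound persists for arbitrary adaptive choices shared by $\kappa^2$ right-hand sides. This threshold is sharp up to logarithms: for every matrix and any $k$ right-hand sides, $O(m\kappa\sqrt k)$ suitably chosen reflections suffice.
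\end{abstract}

\section{Introduction}

We study row-action methods for a consistent system
\begin{equation}\label{eq:axb}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
whose rows have been scaled to unit length. Throughout, $1/\kappa$ is the smallest nonzero singular value of $A$, and $m$ single-row steps count as one sweep.

The Kaczmarz method \cite{Kac} projects onto one hyperplane at a time. With randomly drawn rows it halves the error in $O(m\kappa^2)$ steps \cite{SV}, and momentum lowers this to $O(m\kappa)$ \cite{LS,LW}. Long before these results, Young \cite{Young} obtained the same square-root gain by relaxation alone. If $AA^T$ is nonsingular and consistently ordered, successive over-relaxation (SOR) with a parameter just below $2$ needs only $O(\kappa)$ sweeps. For general matrices, Oswald and Zhou \cite{OZ} showed that reordering removes a logarithm from the SOR estimate, but their bound remains quadratic in $\kappa$.

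The parameter $2$ gives a reflection, and averaging reflected points goes back to Cimmino \cite{Cim}. Steinerberger \cite{St} averaged a sequence of random reflections, recovered the bound $O(m\kappa^2)$, and asked whether a clever choice of hyperplanes can improve it. Shao \cite{Shao} analyzed the cyclic order. His bound is linear in the condition number on average for tall random matrices, and quadratic in general. Yin, Li and Zheng \cite{YLZ} proposed the restarted randomized surrounding method, and named dynamical restarts, relaxation and row selection as directions for improving it. The randomized Douglas--Rachford method \cite{HSX} is of the same kind.

It is natural to ask how much these devices can achieve together. The lower bounds we know of do not answer this. Those in \cite{SY,YD,RP} concern one particular rule, such as the cyclic order or random permutations. Oracle bounds such as \cite{DEM} also cover Krylov methods, and are therefore only linear in the condition number.

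In this paper we treat all methods built from relaxation steps with parameters in $[0,2]$ and convex averaging. We construct matrices on which every such method needs $\Omega(m\kappa^2/\log^2\kappa)$ steps if its choices do not depend on $b$, even when they are made with full knowledge of $A$. For rules that do not look at the residual, the dependence on $\kappa$ in Steinerberger's bound is thus essentially the best possible. We also determine when looking at the residual can help. If $k$ right-hand sides are processed together, the lower bound holds for all adaptive methods once $k$ reaches $\kappa^2$. Conversely, a restarted surrounding method with $O(m\kappa\sqrt k)$ reflections per halving exists for every system. This converse is an existence theorem, and does not count the cost of choosing the rows.

Section 2 defines the class of methods. Section 3 proves the lower bounds and their converse. Section 4 gives examples on the sharpness of the hypotheses and the consequences for SOR, and Section 5 lists what remains open.

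\section{Restarted surrounding methods with general row selection}

We allow $k\ge1$ right-hand sides and write \eqref{eq:axb} as $AX=B$ with $B\in\R^{m\times k}$. Let $a_i^T$ and $b_i^T$ be the rows of $A$ and $B$, and let $r$ be the rank of $A$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. Let $X_*$ be the solution nearest to the initial guess $X_0$. The error of $X$ is $X-X_*$, and the columns of $E_0=X_0-X_*$ lie in the row space of $A$.

A \emph{relaxation step} is a map
\begin{equation}\label{eq:step}
X\mapsto X+\omega\,a_i(b_i^T-a_i^TX),\qquad 0\le\omega\le2.
\end{equation}
It multiplies the error by
\begin{equation}\label{eq:convex}
I-\omega a_ia_i^T=\Big(1-\frac\omega2\Big)I+\frac\omega2H_i,\qquad H_i=I-2a_ia_i^T.
\end{equation}
The restarted surrounding method takes $\omega=2$. In \cite{YLZ} its rows are independent and its weights are equal. Algorithm \ref{alg} leaves both free.

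\begin{algorithm}[H]
\caption{Restarted surrounding method with general row selection}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $B$, initial guess $X_0$, bound $q$ on the restart length.
\For{$j=0,1,2,\ldots$}
\State Choose rows $i_1,\ldots,i_p$ with $p\le q$, and weights $\gamma_0,\ldots,\gamma_p\ge0$ with sum $1$
\State $Y_0=X_j$
\For{$t=1,\ldots,p$}
\State $Y_t=Y_{t-1}+2a_{i_t}(b_{i_t}^T-a_{i_t}^TY_{t-1})$
\EndFor
\State $X_{j+1}=\sum_{t=0}^p\gamma_tY_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The lower bounds hold for a wider class. In a \emph{relaxation method}, each new point is either a step \eqref{eq:step} applied to an earlier point, or a convex combination of earlier points. Only the steps \eqref{eq:step} are counted. The list of all choices of points, rows, parameters and weights is the \emph{schedule}, and it is common to the $k$ columns. The class contains Algorithm \ref{alg}, the methods of Kaczmarz, Cimmino and Douglas--Rachford, and SOR for $AA^T$ with varying orders and parameters. It does not contain momentum or extrapolation, which use negative weights.

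Let $\mathcal P_N$ be the convex hull of all products of at most $N$ of the reflections $H_i$, with repetitions allowed and the empty product included. By \eqref{eq:convex} and induction, any point produced within $N$ steps has error
\begin{equation}\label{eq:P}
PE_0,\qquad P\in\mathcal P_N.
\end{equation}
The weights with which the index sequences occur in $P$ are determined by the schedule.

\section{Convergence analysis}

We begin with the lower bounds. Fix $\kappa\ge2$ and put
\[
h=\lceil\log_2\kappa^2\rceil+1,\qquad g=2^{h-1},\qquad N_0=\frac{m\kappa^2}{14000\,h^2},
\]
so that $h\ge3$ and $\kappa^2\le g<2\kappa^2$. The constants have not been optimized.

Take a $4$-regular multigraph without loops, with $m$ edges and $m/2$ vertices, and denote the ends of an edge $e$ by $e^+$ and $e^-$. The matrix $A$ has one column for each vertex, one column for each edge, and the unit rows
\begin{equation}\label{eq:A}
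a_e=\sqrt{1-\kappa^{-2}}\;\frac{\one_{e^+}-\one_{e^-}}{\sqrt2}+\kappa^{-1}\one_e,
\end{equation}
where $\one_w$ is a coordinate vector. Let $C$ be the $m\times m/2$ matrix with rows $(\one_{e^+}-\one_{e^-})^T/\sqrt2$. Then $C^TC$ is half the graph Laplacian, so $\|C\|_2\le2$, and
\[
AA^T=(1-\kappa^{-2})CC^T+\kappa^{-2}I.
\]
Hence $A$ has smallest singular value $1/\kappa$ and $1\le\|A\|_2\le2$. Let $\mathcal S$ be the space of vectors that vanish on the vertices and whose edge part $f$ satisfies $C^Tf=0$. Such a vector equals $\kappa A^Tf$, so $\mathcal S$ lies in the row space. Its dimension $s$ is at least $m/2$. We write $\trS$ for the trace of the compression of a matrix to $\mathcal S$.

The reflection $H_e$ almost exchanges the values at the two ends of $e$, which suggests the following bookkeeping. Given edges $e_1,\ldots,e_N$, place a \emph{token} on each vertex, and at time $t$ exchange the two tokens at the ends of $e_t$. Tokens and edges are both called \emph{carriers}. Three carriers are \emph{active} at time $t$, namely $e_t$ and the two tokens that cross it. For each carrier, cut the list of its active times into consecutive \emph{runs} of length $g$, of which the last may be shorter. A run of a token is \emph{cyclic} if the edges crossed during it contain a cycle. Two parallel edges count as a cycle.

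In a tree, the net number of times a walk crosses an edge is $0$ or $\pm1$. The vector of net crossings of a walk of length $\ell$ therefore has norm at most $\sqrt\ell$, a fact familiar from harmonic analysis on free groups \cite{Haa}. Each crossing transfers an amount of order $1/\kappa$ between an edge and a token, so this suggests that $\kappa^2$ sweeps are needed. A direct expansion in $1/\kappa$ loses control long before that time. We use instead a dyadic decomposition of Rademacher--Menshov type, adapted to each carrier, and discard the directions in which the expansion fails.

\begin{lemma}\label{lem:trace}
Let $U=H_{e_N}\cdots H_{e_1}$, and let $\beta$ be the number of cyclic runs. Then
\begin{equation}\label{eq:trace}
\trS(I-U)\le\frac s{16}+\frac{324\,h^2}{\kappa^2}\,(2N+g^2\beta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=(\kappa^2-1)^{-1/2}$, so that $\tau^2\le4/(3\kappa^2)$. For a vector $x$ and an edge $e$, let
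\[
\xi=\frac{x(e^+)-x(e^-)}{\sqrt2},\qquad \zeta=x(e),
\]
and let $\xi',\zeta'$ be the same quantities for $H_ex$. The reflection leaves $x(e^+)+x(e^-)$ and all other coordinates unchanged. Since $H_ex+x$ is orthogonal to $a_e$ and $H_ex-x$ is parallel to it,
\begin{equation}\label{eq:local}
-\xi'-\xi=\tau(\zeta'+\zeta),\qquad \zeta'-\zeta=\tau(\xi'-\xi).
\end{equation}

Let $x\in\mathcal S$. Write $u_t$ for the vector $H_{e_t}\cdots H_{e_1}x$ indexed by carriers, where a token has the value of the vertex it occupies after time $t$. Suppose the tokens $p$ and $p'$ are at $e_t^+$ and $e_t^-$ just before time $t$, and put $v_t=(\one_p-\one_{p'})/\sqrt2$. For this step $v_t^Tu_{t-1}=\xi$ and $v_t^Tu_t=-\xi'$, so \eqref{eq:local} becomes
\begin{equation}\label{eq:cayley}
u_t-u_{t-1}=\tau J_t(u_t+u_{t-1}),\qquad J_t=v_t\one_{e_t}^T-\one_{e_t}v_t^T.
\end{equation}
For a token that crosses $e_t$, the entry of $J_t$ in its row and in column $e_t$ is $\pm1/\sqrt2$, and the sign is the direction of the crossing.

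We will impose two sets of linear conditions on $x$. The first is that
\begin{equation}\label{eq:cond}
u_t(w)=0\quad\text{whenever $t$ ends a run of the carrier $w$ of full length $g$.}
\end{equation}
There are at most $3N/g$ such conditions. Under them, a carrier has the value zero at the start of each of its runs except the first.

On each run build a complete binary tree with $g$ leaves, and assign the times of the run to the leaves from left to right. Call a node a \emph{block} if at least one time lies below it. For a block $K$, let $w(K)$ be its carrier, and write $t\in K$ for the times below it. Each active time of a carrier lies in exactly $h$ of its blocks. With $w=w(K)$, define
\begin{align*}
\delta_K&=\sum_{t\in K}\big(u_t(w)-u_{t-1}(w)\big),\\
\phi_K&=2u_0(w)\,[K\text{ is the root of the first run of }w]\\
&\qquad+2\delta_{K^-}\,[K\text{ is a right child}]+\delta_K\,[K\text{ is a leaf}].
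\end{align*}
Here $K^-$ is the left sibling of $K$, and a bracket is $1$ if its statement holds and $0$ otherwise. The vectors $\delta$ and $\phi$ depend linearly on $x$, and
\begin{equation}\label{eq:phi}
\|\phi\|\le2\|x\|+3\|\delta\|.
\end{equation}
The times that precede $t$ in its run are partitioned by the left siblings of the right children that contain $t$. Hence, under \eqref{eq:cond}, every carrier $w$ active at time $t$ satisfies
\[
u_t(w)+u_{t-1}(w)=\sum_{K:\ w(K)=w,\ t\in K}\phi_K.
\]
Substituting this in \eqref{eq:cayley} and summing over a block gives
\begin{equation}\label{eq:M}
\delta=\tau M\phi,\qquad M_{KK'}=\sum_{t\in K\cap K'}J_t\big(w(K),w(K')\big).
\end{equation}
The matrix $M$ is skew-symmetric and does not depend on $x$.

We next bound its Frobenius norm. It suffices to consider a block $K$ of a token $p$ and a block $K'$ of an edge $e$, and then to double the result. The set $K\cap K'$ consists of all crossings of $e$ by $p$ during some time interval inside one run of $p$. If this run is not cyclic, successive crossings have opposite directions, so $|M_{KK'}|\le1/\sqrt2$. There are $2N$ crossings, and each belongs to $h^2$ pairs $(K,K')$. The squares of these entries therefore sum to at most $Nh^2$. The entries that belong to one cyclic run have absolute value at most $g/\sqrt2$, and their absolute values sum to at most $gh^2/\sqrt2$. Altogether,
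\begin{equation}\label{eq:frob}
\|M\|^2\le h^2(2N+g^2\beta).
\end{equation}

The second set of conditions is that $\phi$ be orthogonal to all right singular vectors of $M$ whose singular values exceed $1/(11\tau)$. There are at most $121\tau^2\|M\|^2$ of these. By \eqref{eq:frob}, the two sets define a subspace $\mathcal S_0$ of $\mathcal S$ of codimension at most
\begin{equation}\label{eq:codim}
\frac{3N}{g}+121\tau^2\|M\|^2\le\frac{162\,h^2}{\kappa^2}(2N+g^2\beta).
\end{equation}

For $x\in\mathcal S_0$, \eqref{eq:phi} and \eqref{eq:M} give $11\|\delta\|\le2\|x\|+3\|\delta\|$, that is, $\|\delta\|\le\|x\|/4$. The change $u_N(w)-u_0(w)$ is the sum of $\delta_K$ over the roots of the runs of $w$. By \eqref{eq:cond}, only the first and last runs contribute. Thus $\|u_N-u_0\|^2\le2\|\delta\|^2\le\|x\|^2/8$. Since $x$ vanishes on the vertices, $\langle x,Ux\rangle=\langle u_0,u_N\rangle$. Also $\|u_N\|=\|u_0\|=\|x\|$, and so
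\[
\langle x,(I-U)x\rangle=\tfrac12\|u_N-u_0\|^2\le\tfrac1{16}\|x\|^2,\qquad x\in\mathcal S_0.
\]
For every $x$ the left side is at most $2\|x\|^2$. Computing the trace in an orthonormal basis of $\mathcal S$ that extends one of $\mathcal S_0$, and using \eqref{eq:codim}, proves \eqref{eq:trace}.
\end{proof}

By a theorem of Erd\H{o}s and Sachs \cite{ES}, there are finite $4$-regular graphs of arbitrarily large girth. On a graph of girth greater than $g$ no run is cyclic, whatever the order of the rows. This leads to the main result.

\begin{theorem}\label{th:lower}
Let $A$ be the matrix \eqref{eq:A} of a $4$-regular graph of girth greater than $g$. Let $X_0=0$ and $B=AX_*$, where the $k$ columns of $X_*$ are independent standard Gaussian vectors in $\mathcal S$. Consider a relaxation method, deterministic or randomized, that takes at most $N\le N_0$ steps and returns $X$. Say that it succeeds if $\|X-X_*\|\le\frac12\|X_0-X_*\|$.
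\begin{enumerate}
\item[(a)] If the schedule depends on $A$ in any way but is independent of $B$, the probability of success is at most $e^{-km/100}$.
\item[(b)] If the schedule is picked, after seeing $B$, from a list of at most $2^{m/100}$ such schedules, the probability of success is at most $e^{-m/400}$.
\item[(c)] If $k\ge200$ and $N\le km/1000$, the probability of success is at most $e^{-m/3}$, however the schedule depends on $A$ and $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $P\in\mathcal P_N$, and let $Z$ be the compression of $I-(P+P^T)/2$ to $\mathcal S$. Its eigenvalues $z_1,\ldots,z_s$ lie in $[0,2]$. By Lemma \ref{lem:trace} with $\beta=0$ and the linearity of the trace,
\[
\sum_jz_j\le\frac s{16}+\frac{648}{14000}\,m\le\frac s4.
\]
The function $\psi(z)=-\frac12\ln(\frac76-\frac z3)$ is convex and increasing on $[0,2]$. Bounding it by its chord gives
\[
\frac1s\sum_j\psi(z_j)\le\frac78\psi(0)+\frac18\psi(2)=\frac{\ln2-7\ln(7/6)}{16}<-\frac1{50}.
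\]
Since $E_0=-X_*$ is Gaussian, Markov's inequality yields
\begin{equation}\label{eq:tail}
\begin{aligned}
\Pr\big(\langle E_0,PE_0\rangle\le\tfrac12\|E_0\|^2\big)
&\le\Ex\exp\big(\tfrac16\langle E_0,(Z-\tfrac12I)E_0\rangle\big)\\
&=\exp\Big(k\sum_j\psi(z_j)\Big)\le e^{-km/100}.
\end{aligned}
\end{equation}
By \eqref{eq:P} and the Cauchy--Schwarz inequality, success implies the event in \eqref{eq:tail}. Conditioning on the schedule proves (a), and a union bound proves (b).

For (c) we count the products of at most $N$ reflections, using the normal form of Cartier and Foata \cite{CF}. Give a factor level $1$ if no earlier factor has an edge that shares a vertex with its edge. Otherwise give it one more than the largest level of these earlier factors. Let $L_j$ be the set of edges at level $j$. Edges at the same level are disjoint, and reflections of disjoint edges commute. Hence the factors can be sorted by level, and the sets $L_1,L_2,\ldots$ determine the product.

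The set $L_1$ is described by $m$ bits. An edge shares a vertex with at most seven edges, itself included. So, given $L_j$, the set $L_{j+1}$ is described by $7|L_j|$ bits. There are therefore at most $2^{m+7N}$ distinct products. By \eqref{eq:tail}, all of them satisfy $\langle E_0,UE_0\rangle>\frac12\|E_0\|^2$, except with probability at most
\[
2^{m+7N}e^{-km/100}\le e^{-m/3}.
\]
The inequality is linear in $U$, so it then holds for every $P\in\mathcal P_N$, and no schedule succeeds.
\end{proof}

The matrices of Theorem \ref{th:lower} have a number of rows exponential in $\kappa^2$. For large $\kappa$, part (b) therefore covers any rule that adjusts a few floating-point parameters per sweep, such as the restart length or a common relaxation parameter. If the schedule is not tailored to the matrix, polynomial size is enough.

\begin{theorem}\label{th:poly}
Let $m=24g^4<384\kappa^8$. Consider a relaxation method with at most $N_0$ steps whose schedule, possibly random, depends only on $m$ and $\kappa$. Then there are a matrix \eqref{eq:A} with $m$ rows and a right-hand side $b\neq0$ such that, for $x_0=0$, the output $x$ satisfies
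\[
\Ex\|x-x_*\|\ge\tfrac34\|x_0-x_*\|.
\]
\end{theorem}

\begin{proof}
Choose two independent uniform partitions of $\{1,\ldots,m\}$ into sets of size four. Regard the parts as the vertices on the two sides of a bipartite multigraph, in which edge $e$ joins the two parts that contain $e$. Fix a sequence $e_1,\ldots,e_N$ with $N\le N_0$.

Take a time $t$ and one end of $e_t$, and follow the token that leaves this end at time $t$ for at most $g$ moves. Its next move is always determined by the sequence and the four edges at its current vertex. We may therefore reveal a part only when the token first visits it. When the token enters a new vertex, the other three edges there are a uniform sample from at least $m-4g-1\ge m/2$ candidates. At most $4g$ candidates meet a vertex visited earlier, so one of these is drawn with probability at most $24g/m$. If this never happens, the visited vertices induce a tree. The walk thus contains a cycle with probability at most $24g^2/m$.

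Every run of a token is one of these $2N$ walks, so $g^2\,\Ex\beta\le48Ng^4/m=2N$. Lemma \ref{lem:trace} and $s\ge m/2$ give
\[
\Ex\,\frac{\trS(I-U)}{s}\le\frac1{16}+\frac2m\cdot\frac{1296\,h^2N_0}{\kappa^2}<\frac14.
\]
The weights in \eqref{eq:P} are independent of the graph, so the same bound holds with $P$ in place of $U$. Hence, for some graph and some unit vector $y\in\mathcal S$, we have $\Ex\langle y,Py\rangle\ge3/4$, where the expectation is now over the schedule. Take $b=Ay$.
\end{proof}

We now turn to the converse. If no short product of reflections moves the error far, then there is an almost invariant measure concentrated near the error. Its center is almost fixed by every reflection, which forces $A$ to have a small singular value. Arguments of this type relate volume growth, diameter and spectral gap on groups, see \cite{DS}. The barycenter is too sensitive to give the factor $\sqrt k$. We use instead a center defined through the logarithmic Laplace transform, a standard tool in convex geometry \cite{Kl}.

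Let $\mathcal B$ be a ball about the origin of a Euclidean space. For a bounded measurable function $\varphi$ on $\mathcal B$, let $Q(\varphi)$ be the minimizer of the smooth, strongly convex function
\[
Q\mapsto\tfrac12\|Q\|^2+\ln\int_{\mathcal B}e^{-\langle Q,V\rangle-\varphi(V)}\,dV.
\]
Let $\mu_\varphi$ be the probability measure on $\mathcal B$ with density proportional to $e^{-\langle Q(\varphi),V\rangle-\varphi(V)}$.

\begin{lemma}\label{lem:center}
The point $Q(\varphi)$ is the mean of $\mu_\varphi$. For every orthogonal involution $H$ we have $Q(\varphi\circ H)=HQ(\varphi)$. Moreover,
\[
\|Q(\varphi_1)-Q(\varphi_0)\|\le\tfrac12\sup|\varphi_1-\varphi_0|.
\]
\end{lemma}

\begin{proof}
The first claim is the condition that the gradient vanish, and the second follows by a change of variables. Put $\chi=\varphi_1-\varphi_0$ and $Q_t=Q(\varphi_0+t\chi)$. By the implicit function theorem, $Q_t$ is differentiable. Differentiating the first claim gives
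\[
\dot Q_t=-\operatorname{Cov}\big(V,\ \langle\dot Q_t,V\rangle+\chi(V)\big),
\]
where $V$ has law $\mu_{\varphi_0+t\chi}$. Let $y$ be the standard deviation of $\langle\dot Q_t,V\rangle$. Taking the inner product with $\dot Q_t$, we obtain
\[
\|\dot Q_t\|^2\le-y^2+y\sup|\chi|\le\tfrac14\big(\sup|\chi|\big)^2.
\]
Integration over $0\le t\le1$ finishes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
Let $AX=B$ be any consistent system with unit rows. Use Algorithm \ref{alg} with the midpoint $X_{j+1}=(Y_0+Y_p)/2$.
\begin{enumerate}
\item[(a)] If $q=\big\lceil6\kappa\sqrt{mr\min\{k,r\}}\,\big\rceil$, the rows can be chosen so that
\[
\|X_j-X_*\|^2\le(63/64)^j\,\|X_0-X_*\|^2.
\]
\item[(b)] If $q=\lceil6\kappa r\sqrt m\,\rceil$, there is a probability distribution on row sequences of length at most $q$, depending only on $A$, with the following property. When a sequence is drawn independently at each restart, for all $k$, $B$ and $X_0$,
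\[
\Ex\|X_j-X_*\|^2\le(63/64)^j\,\|X_0-X_*\|^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For orthogonal $U$ we have $\|(E+UE)/2\|^2=\|E\|^2-\|UE-E\|^2/4$. So (a) follows if, for every $E\ne0$ with columns in the row space of $A$, some product $U$ of at most $q$ reflections satisfies
\begin{equation}\label{eq:move}
\|UE-E\|>\|E\|/4.
\end{equation}

Suppose that this fails for $E$. Let $\mathcal E$ be the space of $n\times k$ matrices whose columns lie in the row space of $A$ and whose rows lie in the row space of $E$. It is invariant under each $H_i$, and its dimension $d$ is at most $r\min\{k,r\}$. Rescale so that $\|E\|=4\sqrt d$, and let $\mathcal B\subset\mathcal E$ be the ball of radius $5\sqrt d$ about the origin. For $V\in\mathcal B$, let $\ell(V)$ be the least length of a product $U$ with $\|V-UE\|\le\sqrt d$. If there is no such product of length at most $q$, set $\ell(V)=q$. Then $|\ell(H_iV)-\ell(V)|\le1$ for all $i$. Put
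\[
\theta=\kappa^{-1}\sqrt{d/m},\qquad Q=Q(\theta\ell),\qquad\mu=\mu_{\theta\ell}.
\]
Lemma \ref{lem:center} gives $2\|a_i^TQ\|=\|H_iQ-Q\|\le\theta/2$ for every $i$. Therefore
\begin{equation}\label{eq:Q}
\|Q\|\le\kappa\|AQ\|\le\kappa\sqrt m\,\theta/4=\sqrt d/4.
\end{equation}

It follows that $|\langle Q,V\rangle|\le5d/4$ on $\mathcal B$. The function $\ell$ vanishes on the ball of radius $\sqrt d$ about $E$, which occupies a fraction $5^{-d}$ of $\mathcal B$. Since $\theta q\ge6d$,
\[
\mu(\ell=q)\le5^d\,e^{5d/2-\theta q}\le(5e^{-7/2})^d<\tfrac15.
\]
If $\ell(V)<q$, the failure of \eqref{eq:move} gives $\|V-E\|\le2\sqrt d$, and hence $\langle V,E\rangle\ge8d$. For every $V\in\mathcal B$ we have $\langle V,E\rangle\ge-20d$. As $Q$ is the mean of $\mu$,
\[
\langle Q,E\rangle\ge\tfrac45\cdot8d-\tfrac15\cdot20d>d.
\]
But \eqref{eq:Q} gives $\langle Q,E\rangle\le d$. This contradiction proves \eqref{eq:move} and (a).

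For (b), let $\rho$ range over the positive semidefinite matrices of trace one supported on the row space of $A$. Write $\rho=EE^T$ and apply \eqref{eq:move} with $k=r$. For every $\rho$, some product $U$ of length at most $q$ satisfies
\[
\operatorname{tr}\big((U-I)^T(U-I)\rho\big)\ge\tfrac1{16}.
\]
There are finitely many such products, and $\rho$ ranges over a compact convex set. By the minimax theorem, one distribution on the products satisfies the inequality in expectation for all $\rho$. In particular, $\Ex\|Ux-x\|^2\ge\|x\|^2/16$ for all $x$ in the row space, which proves (b).
\end{proof}

For a matrix of fixed size, part (b) gives a rule that ignores the residual and has cost linear in $\kappa$. Hence no example of bounded size could prove Theorem \ref{th:lower}, and its conclusion requires $m=\Omega(\kappa^2/\log^4\kappa)$.

To summarize, let $T(\kappa,k)$ be the number of sweeps that the best adaptive relaxation method needs to halve the error, in the worst case over all systems with parameter $\kappa\ge2$ and $k$ right-hand sides. Theorems \ref{th:lower}(c) and \ref{th:upper}(a), the randomized Kaczmarz bound \cite{SV} and Example 1 below give
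\begin{equation}\label{eq:summary}
c_1\min\Big\{\kappa+k,\ \frac{\kappa^2}{\log^2\kappa}\Big\}\le T(\kappa,k)\le c_2\min\big\{\kappa\sqrt k,\ \kappa^2\big\},
\end{equation}
with absolute constants $c_1,c_2>0$. If $k=\lceil\kappa^\alpha\rceil$, row selection can therefore improve the worst-case bound of the randomized Kaczmarz method by a power of $\kappa$ if and only if $\alpha<2$.

\section{Examples}

The following examples are analytic. No numerical experiments are reported.

\medskip
\noindent\textbf{Example 1.} Let $A$ be block diagonal with $m/2$ blocks of size two, each with rows $(\cos\vartheta,\pm\sin\vartheta)$, where $\sqrt2\sin\vartheta=1/\kappa$. Let the initial error be $y=(0,1)^T$ in every block. Halving the error requires the sum of the second coordinates to fall by at least $m/4$.

Either reflection of a block moves $y$ by $\sqrt2/\kappa$. Since reflections are isometries, a product of $j$ of them moves $y$ by at most $j\sqrt2/\kappa$. By \eqref{eq:P}, every relaxation method needs more than $m\kappa/6$ steps. Thus Theorem \ref{th:upper}(a) is sharp for $k=1$, and $T(\kappa,k)\ge\kappa/6$ for all $k$.

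If only $\omega\le1$ is allowed, each iterate is a convex combination of points reached by projections. At such a point the first coordinate of each block is at most $\tan\vartheta$ in absolute value. A projection then changes the second coordinate by at most $2\sin^2\vartheta=\kappa^{-2}$. So at least $m\kappa^2/4$ steps are needed, even adaptively, and the gain in Theorem \ref{th:upper} cannot be obtained from projections.

\medskip
\noindent\textbf{Example 2.} The bound $\omega\le2$ in Theorem \ref{th:lower} cannot be raised. Allow $\omega\le2+\varepsilon$ with $0<\varepsilon\le1$. A step multiplies the residual of its row by $1-\omega$. Hence any step with $2<\omega\le5\kappa^2$ is a composition of $O(\varepsilon^{-1}\log\kappa)$ allowed steps on the same row: an odd number with parameter $2+\varepsilon$, and one with parameter in $[0,1]$.

By Vizing's theorem, the edges of the graph split into five matchings, and the rows within a matching are orthogonal. Starting from the same point, relax the rows of each matching with parameter $5\alpha$, and average the five results. This multiplies the error by $I-\alpha A^TA$. With $O(\kappa)$ Chebyshev values $\alpha\in[1/4,\kappa^2]$, these factors halve the error \cite{Rich}. In exact arithmetic, a schedule independent of $B$ therefore succeeds in $O(\varepsilon^{-1}m\kappa\log\kappa)$ steps on the matrices of Theorem \ref{th:lower}.

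\medskip
\noindent\textbf{Example 3.} Let $A$ be as in Theorem \ref{th:lower}, and put $G=AA^T$. This matrix is positive definite, has unit diagonal and at most seven nonzero entries per row, and satisfies $\kappa^2\le\operatorname{cond}(G)\le4\kappa^2$. Under $x=A^Ty$, the coordinate update
\[
y_i\mapsto y_i+\omega\big(b_i-(Gy)_i\big)
\]
for $Gy=b$ becomes \eqref{eq:step}, and the energy norm becomes the Euclidean norm. Consequently, every SOR or coordinate descent scheme whose coordinates and parameters in $[0,2]$ are independent of $b$ needs
\[
\Omega\big(\operatorname{cond}(G)/\log^2\operatorname{cond}(G)\big)
\]
sweeps to halve the energy error in the worst case. This includes nonstationary, multicolor and symmetric variants. The mean of the overrelaxed Gibbs sampler \cite{Ad} for the Gaussian law with precision matrix $G$ obeys the same recursion, so the bound applies to it under every scan that is independent of the state. Since only $G$ matters, Theorem \ref{th:lower} also transfers to the square nonsingular matrix $G^{1/2}$.

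\section{Conclusions}

For some sparse matrices, no choice of rows, relaxation parameters in $[0,2]$, averaging weights and restarts improves on the randomized Kaczmarz bound by more than a factor $O(\log^2\kappa)$, unless it depends on the right-hand side. Such dependence helps for every matrix when far fewer than $\kappa^2$ right-hand sides share the schedule, and it fails in the worst case beyond that number.

Several questions remain. Our lower bounds concern the cost of halving the error, and do not address the asymptotic rate. We do not know whether the logarithms are needed, or whether matrices of size polynomial in $\kappa$ can defeat schedules tailored to the matrix. The two sides of \eqref{eq:summary} do not match for intermediate $k$. Finally, the proof of Theorem \ref{th:upper} does not give an efficient way to select the rows.

\end{document}
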